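\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}

\title{Asymptotics of testing normality with kernel methods:\\ a short proof by Gaussian averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Makigusa and Naito on the limit distribution, under local alternatives, of the maximum mean discrepancy test of normality in a Hilbert space.
After linearization, the Laplace transform of the statistic is an average of $n$th powers of one-dimensional characteristic functions, and its limit follows by bounded convergence.
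No central limit theorem, tail estimate uniform in $n$, Mercer expansion or contiguity argument is used.
The proof needs only one derivative of the Gaussian embedding and removes three conditions on the alternative.
It also covers discontinuous kernels, for which the original limit must be corrected by an explicit constant.
The limits under the null hypothesis and under a fixed alternative are derived as well.
\end{abstract}

\section{Introduction}

Given a sample $Y_1,\dots,Y_n$ from a distribution $P$ with mean $m_0$ and covariance $\Sigma_0$, a test of normality decides between $H_0:P=N(m_0,\Sigma_0)$ and $H_1:P\neq N(m_0,\Sigma_0)$.
For data in a Hilbert space, Kellner and Celisse \cite{KC} proposed a test based on an estimator $\widehat\Delta^2$ of the squared Maximum Mean Discrepancy (MMD) between $P$ and $N(m_0,\Sigma_0)$.
Makigusa and Naito \cite{MN} developed its asymptotic theory.
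Their main result, Theorem 2 of \cite{MN}, says that $n\widehat\Delta^2$ converges to a weighted sum of noncentral chi-squared variables when $N(m_0,\Sigma_0)$ is contaminated by a distribution $Q$ with weight $1/\sqrt n$.

The difficulty is that the limit has infinitely many terms while the law of the data changes with $n$.
Two approaches to such problems are in use.
The first, taken in \cite{MN}, comes from the theory of degenerate V-statistics \cite{Gregory,Serfling}.
One proves a central limit theorem for finitely many eigenfunctions, bounds the remaining terms uniformly in $n$, and exchanges two limits.
Fern\'andez and Rivera \cite{FR} streamlined this approach by working with random functionals, but their method keeps these three steps.
The second approach rests on weak convergence in a Hilbert space; see \cite{HW,HJ} for tests of normality and \cite{EU} for MMD statistics under mixture alternatives.
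The control of the infinitely many terms is then contained in a Hilbert space central limit theorem, such as the one for triangular arrays in \cite{KMM}.
In either approach, local alternatives are often handled by contiguity \cite{HW,CB}.
That is not possible here, since $Q$ may be singular with respect to the normal distribution.

The aim of this paper is to show that this machinery can be avoided.
If $\xi_1,\xi_2,\dots$ are independent $N(0,2t)$ variables and $a$ is a square-summable sequence, then
\begin{equation}\label{gauss}
e^{-t\|a\|^2}=\E\big[e^{\ii\,\xi\cdot a}\big],\qquad \xi\cdot a=\sum_j\xi_ja_j .
\end{equation}
Take for $a$ a normalized sum of independent vectors and condition on $\xi$.
The exponent becomes a sum of independent \emph{real} variables, which is handled by a Taylor expansion.
Since characteristic functions are bounded by one, the limit passes through the average over $\xi$ with no further estimate.

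Identity (\ref{gauss}) is classical and is known as the Hubbard--Stratonovich transformation \cite{Hubbard}.
Such averaging is also familiar from the proof of the Minlos--Sazonov theorem and from the theory of normal approximation on balls in a Hilbert space (for that theory, see \cite{Yurinskii}).
Our contribution is to use it in place of the limit theory described above.
The other two ingredients, the delta method and the singular value decomposition, are standard, and the linearizing function $f$ below is that of \cite{MN}.

Section \ref{s2} fixes the setting.
Section \ref{s3} states the results and compares them with those of \cite{MN}.
Section \ref{s4} concludes, and Section \ref{s5} contains all the proofs.

\section{Setting and the MMD test}\label{s2}

Let $\mathcal H$ be a real separable Hilbert space.
Let $k$ be a measurable positive definite kernel on $\mathcal H$ whose reproducing kernel Hilbert space $H(k)$ is separable, as it is whenever $k$ is continuous.
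We omit the subscripts on norms and inner products, and write $\E_Q$ for integration with respect to $Q$.

A distribution $P$ with $\E_P\sqrt{k(X,X)}<\infty$ has the embedding $\mu(P)=\E_P[k(\cdot,X)]\in H(k)$.
As in \cite{MN}, this integrability is assumed for the distributions being compared.
Put $N_0=N(m_0,\Sigma_0)$.
For $Y_1,\dots,Y_n$ drawn independently from $P$, the squared MMD and its estimator are
\[
\Delta^2=\|\mu(P)-\mu(N_0)\|^2,\qquad
\widehat\Delta^2=\Big\|\frac1n\sum_{i=1}^nk(\cdot,Y_i)-\mu(N(\widehat m,\widehat\Sigma))\Big\|^2,
\]
where $\widehat m=n^{-1}\sum_iY_i$, $\widehat\Sigma=n^{-1}\sum_i(Y_i-\widehat m)^{\otimes2}$ and $x^{\otimes2}=\langle x,\cdot\rangle x$.
The test rejects $H_0$ when $n\widehat\Delta^2$ is large.

\section{Asymptotics}\label{s3}

\subsection{Preliminaries}

We regard a mean and a covariance as a point $\theta=(m,\Sigma)$ of $\mathcal H\oplus HS(\mathcal H)$, where $HS(\mathcal H)$ is the space of Hilbert--Schmidt operators.
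Throughout, we assume that there is a bounded linear map $D:\mathcal H\oplus HS(\mathcal H)\to H(k)$ with
\begin{equation}\label{diff}
\mu(N(\theta))=\mu(N_0)+D(\theta-\theta_0)+o(\|\theta-\theta_0\|)\qquad\text{as }\theta\to\theta_0=(m_0,\Sigma_0).
\end{equation}
This is weaker than the assumption in \cite{MN} that $\mu(N(\cdot))$ is of class $C^2$ near $\theta_0$.
Define
\[
u(x)=\big(x-m_0,\ (x-m_0)^{\otimes2}-\Sigma_0\big),\qquad
f(x)=k(\cdot,x)-Du(x)-\mu(N_0).
\]
Let $\mathcal B_k$ be the set of distributions $Q$ with mean $m_0$, covariance $\Sigma_0$ and $\E_Q\sqrt{k(X,X)}<\infty$.
It contains $N_0$.
For $Q\in\mathcal B_k$, both $u$ and $f$ are $Q$-integrable, and
\begin{equation}\label{means}
\E_Q[u]=0,\qquad \E_Q[f]=\mu(Q)-\mu(N_0)\equiv\eta(Q).
\end{equation}

For the null hypothesis and local alternatives we assume, as in \cite{MN}, that
\begin{equation}\label{L2}
\langle f(x),f(y)\rangle\in L^2(N_0\times N_0).
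\end{equation}
Then
\[
(S_k\varphi)(x)=\int\langle f(x),f(y)\rangle\,\varphi(y)\,dN_0(y)
\]
defines a self-adjoint Hilbert--Schmidt operator on $L^2(N_0)$.
Let $\lambda_\ell$ be its positive eigenvalues, repeated according to multiplicity, and let $\Psi_\ell$ be corresponding orthonormal eigenfunctions.
Put
\[
\eta_\ell(Q)=\int\langle\eta(Q),f(y)\rangle\,\Psi_\ell(y)\,dN_0(y).
\]
These integrals exist by Lemma \ref{svd} below.

The class $\mathcal A_k$ of alternatives in \cite{MN} consists of the non-Gaussian $Q\in\mathcal B_k$ that satisfy
\begin{equation}\label{extra}
\E_Q[k(X,X)]<\infty,\qquad \E_Q\|u\|^2<\infty,\qquad \sum_\ell\frac{\eta_\ell(Q)^2}{\lambda_\ell}<\infty .
\end{equation}

\subsection{Asymptotic nonnull distribution}

The following result contains Theorem 1 of \cite{MN}.
It is proved by the usual expansion of a squared norm, as in \cite{BEH,MN}, and is included for completeness.

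\begin{Thm}\label{fixed}
Let $Q\in\mathcal B_k$ satisfy the first two conditions in (\ref{extra}).
If $P=Q$, then
\[
\sqrt n(\widehat\Delta^2-\Delta^2)\toD N(0,v^2),\qquad v^2=4\big\langle V[f(Y_1)]\eta(Q),\eta(Q)\big\rangle,
\]
where $V[f(Y_1)]$ is the covariance operator of $f(Y_1)$.
\end{Thm}

\subsection{Asymptotic distribution under local alternatives}

We now let the sample of size $n$ be drawn from
\[
P_n(Q)=\Big(1-\frac1{\sqrt n}\Big)N_0+\frac1{\sqrt n}\,Q .
\]

\begin{Thm}\label{local}
Assume (\ref{L2}) and let $Q\in\mathcal B_k$.
Let $W=\sum_\ell\lambda_\ell W_\ell^2$, where the $W_\ell\sim N(\eta_\ell(Q)/\lambda_\ell,1)$ are independent.
Then, under $P=P_n(Q)$,
\[
n\widehat\Delta^2\toD W+\rho(Q),\qquad\text{where}\quad
\rho(Q)=\|\eta(Q)\|^2-\sum_\ell\frac{\eta_\ell(Q)^2}{\lambda_\ell}\ \ge0 .
\]
If $k$ is continuous, or if $Q$ is absolutely continuous with respect to $N_0$, then $\rho(Q)=0$, so that
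\[
n\widehat\Delta^2\toD\sum_\ell\lambda_\ell W_\ell^2 .
\]
\end{Thm}

\begin{Cor}[Asymptotic null distribution]\label{null}
Assume (\ref{L2}).
Under $H_0$ we have $n\widehat\Delta^2\toD\sum_\ell\lambda_\ell Z_\ell^2$, where the $Z_\ell$ are independent $N(0,1)$ variables.
\end{Cor}

These limits are finite when $\sum_\ell\lambda_\ell<\infty$, which holds for bounded kernels and is used in the proof in \cite{MN}.
We do not assume it.
If $\sum_\ell\lambda_\ell=\infty$, the limits are almost surely infinite, and the assertion is that $n\widehat\Delta^2\to\infty$ in probability.

\begin{Rem}\label{compare}
Theorem 2 of \cite{MN} asserts that $n\widehat\Delta^2\toD W$ for $Q\in\mathcal A_k$.
Theorem \ref{local} shows that the first two conditions in (\ref{extra}) are unnecessary and that the third always holds.
Continuity of $k$ is not listed as a hypothesis in \cite{MN}, but the proof there uses a pointwise Mercer expansion of $\langle f(x),f(y)\rangle$.
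Whenever that expansion is valid, $\rho(Q)=0$; see Remark \ref{mercer}.
Moreover, a finite $W$ has the same law as $W+\rho(Q)$ only if $\rho(Q)=0$.
Theorem \ref{local} therefore yields the assertion of \cite{MN} in every case in which it is true.
\end{Rem}

\begin{Rem}\label{example}
For discontinuous kernels the constant cannot be omitted.
Let $\mathcal H=\mathbb R$ and $N_0=N(0,1)$, and let $Q$ have masses $1/4,1/2,1/4$ at $-\sqrt2,0,\sqrt2$.
Take
\[
k(x,y)=k_0(x,y)+1_{\{0\}}(x)1_{\{0\}}(y),\qquad k_0(x,y)=e^{-(x-y)^2}.
\]
This kernel is bounded and characteristic, and $H(k)$ is the orthogonal sum of $H(k_0)$ and the line through the unit vector $1_{\{0\}}$.
A nondegenerate normal law gives no mass to $0$.
Its embedding is thus the same as for $k_0$, and in particular is smooth in $\theta$.
For the same reason, $\lambda_\ell$ and $\eta_\ell(Q)$ are the same as for $k_0$.
All the stated hypotheses of \cite{MN} hold.
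But $\|\eta(Q)\|^2$ exceeds its value for $k_0$ by $Q(\{0\})^2$, so the limit is $W+1/4$.
\end{Rem}

\section{Conclusion}\label{s4}

Gaussian averaging reduces the local and null limits of the MMD test to the Taylor expansion of a one-dimensional characteristic function.
The normal part of $P_n(Q)$ is expanded to second order and produces the weights.
The contaminating part already carries a factor $1/\sqrt n$, so it is expanded only to first order and produces the noncentrality parameters.
This explains why first moments of $f$ and $u$ under $Q$ suffice.

\section{Proof}\label{s5}

Besides the spectral theorem for compact self-adjoint operators and basic measure-theoretic probability, the proof of Theorem \ref{local} uses three standard facts.
\begin{itemize}
\item[(a)] If a real variable $X$ has $\E|X|^p<\infty$, where $p$ is $1$ or $2$, then $\E[e^{\ii sX}]=\sum_{r=0}^p(\ii s)^r\E[X^r]/r!+o(|s|^p)$ as $s\to0$ (Section XV.4 of \cite{Feller}).
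\item[(b)] If $X_n$ and $X$ take values in $[0,\infty)$ and $\E[e^{-tX_n}]\to\E[e^{-tX}]$ for all $t>0$, then $X_n\toD X$ (Section XIII.1 of \cite{Feller}).
\item[(c)] The topological support of $N_0$ is $m_0+(\ker\Sigma_0)^\perp$ \cite{Ito}.
\end{itemize}

\subsection{Lemmas for the theorems}

For a function $F$ on $\mathcal H$, write $\overline F=n^{-1}\sum_{i=1}^nF(Y_i)$.
Let $l_2$ be the space of real square-summable sequences, with finite sequences padded by zeros.
The first lemma contains the whole limit argument.

\begin{lemm}\label{key}
Let $F=(F_j):\mathcal H\to l_2$ be measurable with $\E_Q\|F\|<\infty$, and put $b=\E_Q[F]$.
Suppose that under $N_0$ the $F_j$ are centered and uncorrelated, with variances $\gamma_j$ such that $\sum_j\gamma_j<\infty$.
Then, under $P=P_n(Q)$,
\[
n\|\overline F\|^2\toD\sum_j\big(\sqrt{\gamma_j}\,Z_j+b_j\big)^2<\infty,
\]
where the $Z_j$ are independent $N(0,1)$ variables.
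\end{lemm}

\begin{lemm}\label{lin}
If $\overline u=O_p(n^{-1/2})$, then
\[
\frac1n\sum_{i=1}^nk(\cdot,Y_i)-\mu(N(\widehat m,\widehat\Sigma))=\overline f+o_p(n^{-1/2}).
\]
\end{lemm}

\begin{lemm}\label{svd}
Assume (\ref{L2}).
There is an orthonormal system $(e_\ell)$ in $H(k)$ such that, for every $h\in H(k)$,
\begin{equation}\label{coord}
\langle f(\cdot),h\rangle=\sum_\ell\sqrt{\lambda_\ell}\,\langle h,e_\ell\rangle\,\Psi_\ell\qquad\text{in }L^2(N_0).
\end{equation}
\end{lemm}

\subsection{Proof of Theorem \ref{fixed}}

Write $\eta=\eta(Q)$.
Both $u$ and $f$ are square integrable under $Q$.
By (\ref{means}) and Chebyshev's inequality, $\overline u$ and $\overline f-\eta$ are $O_p(n^{-1/2})$.
Lemma \ref{lin} gives $\widehat\Delta^2=\|\eta+(\overline f-\eta)+o_p(n^{-1/2})\|^2$, and hence
\[
\sqrt n(\widehat\Delta^2-\Delta^2)=\frac2{\sqrt n}\sum_{i=1}^n\langle f(Y_i)-\eta,\eta\rangle+o_p(1).
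\]
The central limit theorem for real variables completes the proof. \qed

\subsection{Proof of Theorem \ref{local}}

Write $\eta=\eta(Q)$.
Since $N_0$ has a finite fourth moment, $\E_{N_0}\|u\|^2<\infty$.
Lemma \ref{key} therefore applies to the coordinates of $u$ in an eigenbasis of its covariance operator under $N_0$, and shows that $\overline u=O_p(n^{-1/2})$.
By Lemma \ref{lin}, $\sqrt n\,\widehat\Delta=\sqrt n\,\|\overline f\|+o_p(1)$.
So it suffices to find the limit of $n\|\overline f\|^2$.

Complete $(e_\ell)$ to an orthonormal basis of $H(k)$ by vectors $h_j$.
Taking $h=e_\ell$, $h=h_j$ and $h=\eta$ in (\ref{coord}) gives
\[
\langle f,e_\ell\rangle=\sqrt{\lambda_\ell}\,\Psi_\ell\quad\text{and}\quad\langle f,h_j\rangle=0\quad N_0\text{-a.e.},
\qquad \eta_\ell(Q)=\sqrt{\lambda_\ell}\,\langle\eta,e_\ell\rangle .
\]
Together with (\ref{means}), this shows that the coordinates of $f$ are centered and uncorrelated under $N_0$, with variances $\lambda_\ell$ and $0$.
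By Parseval's identity, $\rho(Q)=\sum_j\langle\eta,h_j\rangle^2\ge0$.
If $\sum_\ell\lambda_\ell<\infty$, Lemma \ref{key} yields
\[
n\|\overline f\|^2\toD\sum_\ell\Big(\sqrt{\lambda_\ell}\,Z_\ell+\frac{\eta_\ell(Q)}{\sqrt{\lambda_\ell}}\Big)^2+\sum_j\langle\eta,h_j\rangle^2,
\]
and the right side has the law of $W+\rho(Q)$.

If $\sum_\ell\lambda_\ell=\infty$, then $\E[e^{-W}]\le\prod_\ell(1+2\lambda_\ell)^{-1/2}=0$, so $W=\infty$ almost surely.
Lemma \ref{key}, applied to the coordinates along $e_1,\dots,e_L$, gives
$\limsup_n\mathbb P(n\|\overline f\|^2\le c)\le\mathbb P(\sum_{\ell\le L}\lambda_\ell W_\ell^2\le c)$ for every $c$.
Letting $L\to\infty$ shows that $n\|\overline f\|^2\to\infty$ in probability.

For the last assertion, note that $\langle\eta,h_j\rangle=\E_Q\langle f,h_j\rangle$, and that the integrand vanishes $N_0$-a.e.
This settles the absolutely continuous case.
If $k$ is continuous, so is $f$, and by (c) the integrand vanishes everywhere on $m_0+(\ker\Sigma_0)^\perp$.
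That set has $Q$-probability one, because $\E_Q\langle X-m_0,a\rangle^2=\langle\Sigma_0a,a\rangle=0$ for each $a$ in a countable orthonormal basis of $\ker\Sigma_0$.
Hence $\rho(Q)=0$. \qed

\begin{Rem}\label{mercer}
Define $\Psi_\ell(x)=\lambda_\ell^{-1}(S_k\Psi_\ell)(x)$ at every point $x$.
Taking $h=f(x)$ in (\ref{coord}) gives $\sqrt{\lambda_\ell}\,\Psi_\ell(x)=\langle f(x),e_\ell\rangle$.
The expansion $\langle f(x),f(y)\rangle=\sum_\ell\lambda_\ell\Psi_\ell(x)\Psi_\ell(y)$ used in \cite{MN}, evaluated at $y=x$, thus says that $\langle f(x),h_j\rangle=0$ for all $j$.
If it holds for $Q$-almost every $x$, then $\rho(Q)=0$.
\end{Rem}

\subsection{Proof of Corollary \ref{null}}

Apply Theorem \ref{local} to $Q=N_0\in\mathcal B_k$, for which $P_n(Q)=N_0$ and $\eta(Q)=0$. \qed

\subsection{Proof of Lemma \ref{key}}

Put $G=(\sqrt{\gamma_j}Z_j+b_j)_j$.
It lies in $l_2$ almost surely, since $\E\|G\|^2=\sum_j\gamma_j+\|b\|^2<\infty$.
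Fix $t>0$, and let $\xi_j$ be independent $N(0,2t)$ variables, independent of the sample and of $G$.
For each $a\in l_2$, the series $\xi\cdot a$ converges almost surely and has law $N(0,2t\|a\|^2)$, which gives (\ref{gauss}).

Let $g(y)=\xi\cdot F(y)$.
By Fubini's theorem, for almost every $\xi$ this series converges $(N_0+Q)$-a.e.
Moreover, for almost every $\xi$, the function $g$ is $Q$-integrable and
\begin{equation}\label{mom}
\E_{N_0}[g]=0,\qquad \E_{N_0}[g^2]=\sum_j\gamma_j\xi_j^2\equiv\tau^2<\infty,\qquad \E_Q[g]=\xi\cdot b .
\end{equation}
Indeed, $\tau^2$ has finite expectation, so almost surely the orthogonal series $\sum_j\xi_jF_j$ converges in $L^2(N_0)$.
This gives the first two identities.
Integrability and termwise integration under $Q$ follow from
\[
\E\,\E_Q\Big|\sum_{j>L}\xi_jF_j\Big|\le\sqrt{2t}\ \E_Q\Big(\sum_{j>L}F_j^2\Big)^{1/2},
\]
whose right side is finite for $L=0$ and tends to $0$ as $L\to\infty$ by dominated convergence.

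Fix such a $\xi$.
Apply (a) with $p=2$ under $N_0$ and with $p=1$ under $Q$.
By (\ref{mom}),
\begin{align*}
\E_{P_n(Q)}\big[e^{\ii g/\sqrt n}\big]
&=\Big(1-\frac1{\sqrt n}\Big)\Big(1-\frac{\tau^2}{2n}+o(n^{-1})\Big)
+\frac1{\sqrt n}\Big(1+\frac{\ii\,\xi\cdot b}{\sqrt n}+o(n^{-1/2})\Big)\\
&=1+\frac{\ii\,\xi\cdot b-\tau^2/2}{n}+o(n^{-1}).
\end{align*}
Given $\xi$, the variable $\xi\cdot\sqrt n\,\overline F=n^{-1/2}\sum_ig(Y_i)$ is a sum of $n$ independent and identically distributed terms, while $\xi\cdot G$ has law $N(\xi\cdot b,\tau^2)$.
Using (\ref{gauss}) at both ends and bounded convergence in the middle, we obtain
\[
\E\big[e^{-tn\|\overline F\|^2}\big]
=\E\Big[\big(\E_{P_n(Q)}[e^{\ii g/\sqrt n}]\big)^n\Big]
\longrightarrow\E\big[e^{\ii\,\xi\cdot b-\tau^2/2}\big]
=\E\big[e^{\ii\,\xi\cdot G}\big]
=\E\big[e^{-t\|G\|^2}\big].
\]
The lemma follows from (b). \qed

\subsection{Proof of Lemma \ref{lin}}

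With $\widehat\theta=(\widehat m,\widehat\Sigma)$, we have $\widehat\theta-\theta_0=\overline u-(0,(\widehat m-m_0)^{\otimes2})$.
The last term has norm $\|\widehat m-m_0\|^2\le\|\overline u\|^2=O_p(n^{-1})$.
Hence (\ref{diff}) gives $\mu(N(\widehat\theta))=\mu(N_0)+D\overline u+o_p(n^{-1/2})$, which is the claim by the definition of $f$. \qed

\subsection{Proof of Lemma \ref{svd}}

For bounded measurable $\varphi$, put $T\varphi=\E_{N_0}[\varphi f]$.
Then $\|T\varphi\|^2=\langle S_k\varphi,\varphi\rangle$, so $T$ extends to a bounded operator from $L^2(N_0)$ to $H(k)$ with $T^*T=S_k$.
Testing against bounded $\varphi$ shows that $T^*h=\langle f(\cdot),h\rangle$.
By the spectral theorem, the $\Psi_\ell$ form an orthonormal basis of $(\ker S_k)^\perp=(\ker T)^\perp$, and this space contains $T^*h$.
The vectors $e_\ell=T\Psi_\ell/\sqrt{\lambda_\ell}$ are orthonormal, and $\langle T^*h,\Psi_\ell\rangle=\sqrt{\lambda_\ell}\,\langle h,e_\ell\rangle$.
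Thus (\ref{coord}) is the expansion of $T^*h$ in the basis $(\Psi_\ell)$. \qed

\end{document}
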